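\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Optimal Algorithms for Constrained Combinatorial Bandits\\ via the Edges of the Decision Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
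\maketitle

\begin{abstract}
In a combinatorial bandit with graph feedback, the learner picks $S$ of $K$ arms in each round and sees the rewards of their out-neighbors. We study how constraints on the feasible subsets affect the optimal regret under stochastic rewards. The key parameter is the Hamming length $\ell$ of the longest edge of the decision polytope. For every decision set, directed graph and horizon $T$, an explicit saddle-point formula gives the minimax regret up to a factor $\widetilde O(\sqrt\ell)$. For matroids, where $\ell=2$, the formula is tight up to logarithms, and one polynomial-time algorithm attains the local minimax regret at every instance and every horizon, again up to logarithms. For any decision set with a linear optimization oracle, and any graph with self-loops and independence number $\alpha$, we obtain regret $\widetilde O(S\sqrt T+\sqrt{\ell\alpha ST})$ in polynomial time, which is optimal in these parameters. The lower bounds come from a version of Assouad's lemma on the edges of an arbitrary $0/1$ polytope.
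\end{abstract}

\section{Introduction}

The subsets played in a combinatorial bandit usually have to satisfy constraints. A recommended list respects category quotas, a network backbone is a spanning tree, and a crew of workers must fit the open tasks. Such systems often provide side observations as well, which are modeled by a feedback graph on the arms. The two structures interact. The graph says which arms are informative, while the constraints say which of them can be played together and what must be dropped to make room for them.

Wen, Han and Zhou \cite{whz} studied the stochastic problem in which all $S$-subsets are feasible. For graphs with self-loops and independence number $\alpha$, their elimination algorithm has regret $\widetilde O(S\sqrt T+\sqrt{\alpha ST})$, and $\widetilde O((S+\alpha)/\Delta_*)$ when the smallest gap is $\Delta_*$. Under the worst constraint, the first rate rises to $S\sqrt{\alpha T}$ \cite{wen}. Section~4 of \cite{whz} stresses that the answer depends on the particular decision set. It states a general upper bound, which is matched for one decision set and comes from an algorithm that may be inefficient. This leaves two questions:
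\begin{enumerate}
\item Which property of a decision set places it between the two known extremes?
\item What is the optimal regret for a \emph{given} decision set, graph, horizon and reward vector, and can it be attained efficiently?
\end{enumerate}

The main obstacle is the lower bound. Two-point arguments see one mistake at a time, whereas a combinatorial learner can make $S$ mistakes in a round. Assouad's method adds up simultaneous mistakes, but it needs a product structure that a constrained decision set need not have. We replace the product by a reversible random walk on the edges of the decision polytope. The price of this replacement depends only on how long the edges are.

\subsection{Our Contributions}
Let $P$ be the convex hull of the feasible decisions, and let $\ell\in[2,2S]$ be the largest number of coordinates in which two adjacent vertices of $P$ differ.
\begin{enumerate}
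\item We determine the minimax regret of every decision set, graph and horizon up to a factor $\widetilde O(\sqrt\ell)$ (Theorem~\ref{thm:minimax}). For every matroid this gives
\begin{equation}\label{eq:headline}
\reg_T^*=\widetilde\Theta\left(T\max_{x\in P}\min_{y\in P}\left\{\|x-y\|_1+\sum_{i=1}^K\frac{x_i(1-x_i)}{\sqrt{1+T\min\{1,\sum_{j\in\Nin(i)}y_j\}}}\right\}\right).
\end{equation}
There is no observability assumption, no condition on $T$, and no remainder term.

\item For every matroid and graph, we characterize the local minimax regret at every mean vector and every horizon, up to polylogarithmic factors. One polynomial-time algorithm attains it at all mean vectors simultaneously (Theorem~\ref{thm:local}).

\item For every decision set with a linear optimization oracle, and every graph with self-loops, we obtain regret $\widetilde O(S\sqrt T+\sqrt{\ell\alpha ST})$ and $\widetilde O(\ell(S+\ell\alpha)/\Delta_*)$ in polynomial time (Theorem~\ref{thm:alpha}). The first bound is optimal in these parameters. The two known extremes are the cases $\ell=2$ and $\ell=2S$.
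\end{enumerate}
We do not obtain a tight formula for decision sets with long edges, such as paths and perfect matchings. Section~\ref{sec:long} shows that our formula can really be off by about $\sqrt\ell$. We have not optimized constants or logarithms.

\subsection{Related Work}

\paragraph{Combinatorial Bandits.}
Worst-case bounds under semi-bandit feedback are given in \cite{abl,kveton15}. Under the same feedback, matroids admit sharp gap-dependent bounds \cite{kveton14,talebi} and efficient best-of-both-worlds algorithms \cite{chenhonda}. Side observations were added in \cite{kocak14}. Wen \cite{wen} found the long-horizon rate for unconstrained subsets, using the negative correlations of swap rounding \cite{cvz}, and \cite{whz} added gap-dependent bounds. Lemma~\ref{lem:round} gives a substitute for swap rounding on any $0/1$ polytope of $S$-subsets. A link in the opposite direction, from weak dependence to short edges, appears in \cite{aasv}.

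\paragraph{Feedback Graphs.}
For $S=1$, Alon et al.\ \cite{alon} classified graphs by their long-horizon rates, and Koc\'ak and Carpentier \cite{kc} found the adversarial minimax rate at all horizons. Finite-time instance-dependent bounds were studied in \cite{wu,mmz}, and \cite{mmz} shows that the asymptotically optimal constant can be misleading at finite horizons. We use a local minimax benchmark, which ignores logarithmic factors and applies to exponentially large decision sets.

\paragraph{Experimental Design and Complexity Measures.}
Our algorithm follows the approach of Wagenmaker, Katz-Samuels and Jamieson \cite{wkj}, who solve a design problem in each phase using estimated gaps. The form of our complexity measure is inspired by the decision-estimation coefficient \cite{fkqr,fgh}. The upper and lower bounds of that theory differ by an estimation complexity, such as the logarithm of the number of decisions, which is polynomial in $S$ even without constraints.

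\paragraph{Polytope Geometry.}
Our hard prior consists of the Wachspress coordinates of a point in a polytope \cite{warren}. The edge weights that accompany it are due to Izmestiev \cite{izm}, extending a construction of Lov\'asz; see also \cite{winter}. So Lemma~\ref{lem:wach} is known, and we include its short proof for completeness. It supplies an exchangeable pair with linear regression, as in Stein's method. To our knowledge, its use for statistical lower bounds is new.

\subsection{Notations}
We identify a subset of $[K]$ with its indicator vector and write $V\sd V'$ for the symmetric difference. For $z\in\R^K$ and $U\subseteq[K]$, let $z[U]=\sum_{i\in U}z_i$. The in-neighbors of arm $i$ are $\Nin(i)$, and $\Nout(V)=\{i:\Nin(i)\cap V\ne\varnothing\}$. For $x\in[0,1]^K$, the vector $v(x)$ has entries $v_i(x)=x_i(1-x_i)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(KT)$, and never the logarithm of the number of decisions.

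\section{General Decision Sets with Graph Feedback}\label{sec:general}

\subsection{Problem Formulation}
The learner knows the horizon $T$, a decision set $\A\subseteq\binom{[K]}S$ with $|\A|\ge2$, and a directed graph $G$ on $[K]$. Self-loops are optional. An environment $\nu$ is a distribution on $[0,1]^K$ with mean $\mu=\mu_\nu$, and its coordinates may be dependent. In round $s$ the learner picks $V_s\in\A$. A fresh vector $r_s\sim\nu$ is drawn, and the learner earns $\ip{r_s}{V_s}$ and observes $r_{s,i}$ for $i\in\Nout(V_s)$.

Let $P=\mathrm{conv}(\A)$. The gap of $x\in P$ is $\Delta_\mu(x)=\max_{V\in\A}\ip\mu{V-x}$, which is affine in $x$. The regret of a policy $\pi$ and the minimax regret are
\[
\reg_t(\pi,\nu)=\E\sum_{s=1}^t\Delta_\mu(V_s),\qquad \reg^*_T=\inf_\pi\sup_\nu\reg_T(\pi,\nu).
\]
The \emph{edge length} of $\A$ is
\[
\ell=\max\{|V\sd V'|: V,V'\text{ are adjacent vertices of }P\}.
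\]

\subsection{A Design-based Algorithm}
For a distribution $p$ on $\A$, let $\bar p\in P$ be its mean, and let $o_i(p)=\Pb_{V\sim p}(i\in\Nout(V))$ be its probability of observing arm $i$. If arm $i$ is observed at rate $q_i$ for $t$ rounds, we assign it the width
\[
w^t_i(q)=\frac{200}{\sqrt{1+tq_i}}.
\]
A large width matters only for arms on which good decisions disagree. We measure this by
\[
\Ex_\mu(w)=\max_{x\in P}\big\{\ip{v(x)}w-\Delta_\mu(x)\big\}\ \ge0 .
\]
One may read $x$ as a belief about the optimal decision. Arms with $x_i=1$ or $x_i=0$ correspond to the confirmed and eliminated arms of \cite{whz}, and $v_i(x)$ measures how active arm $i$ still is.

A \emph{design} is a pair $(p,q)$ with $q\in[0,1]^K$ and $q_i\le2o_i(p)$ for all $i$. For a family $\D$ of designs, define
\begin{equation}\label{eq:psi}
\psi^\D_t(\mu)=\inf_{(p,q)\in\D}\big\{\Delta_\mu(\bar p)+\Ex_\mu(w^t(q))\big\},\qquad
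\Psi^\D_t(\mu)=\max_{s\in[t]}s\,\psi_s^\D(\mu).
\end{equation}
The first term is the cost of exploring, and the second is the cost of the uncertainty that remains. We drop the superscript for the \emph{exact family} of all pairs $(p,o(p))$. Other families are used only to make the computation efficient.

Algorithm~\ref{alg} solves \eqref{eq:psi} in each phase with an estimate of $\mu$. It never discards a decision, because a bad decision may be the cheapest way to observe a good one.

\begin{algorithm}[ht]
\caption{Phased Combinatorial Design}\label{alg}
\textbf{Input:} horizon $T$ and a family of designs $\D$.

\textbf{Initialize:} $\lambda\gets\lceil16\log(3KT^2)\rceil$ and $\hmu_0\gets(\frac12,\dots,\frac12)$.

\For{$m=0,1,2,\dots$ until $T$ rounds have been played}{
Find $(p_m,q_m)\in\D$ minimizing $\Delta_{\hmu_m}(\bar p)+\Ex_{\hmu_m}\big(\frac12w^{2^m}(q)\big)$ up to additive error $2^{-m}$.

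Play $\lambda2^m$ independent draws from $p_m$.

If $2^mq_{m,i}\ge1$ and arm $i$ was observed in this phase, let $\hmu_{m+1,i}$ be the average of these observations. Otherwise let $\hmu_{m+1,i}=\frac12$.
}
\end{algorithm}

\subsection{Algorithmic Properties}

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, every completed phase $m$ and every arm $i$ satisfy $|\hmu_{m+1,i}-\mu_i|\le w_i^{2^m}(q_m)/200$.
\end{lemma}

\begin{lemma}\label{lem:props}
Suppose the event of Lemma~\ref{lem:conc} holds, and let $\delta_m=2^{-m}\Psi^\D_{2^m}(\mu)$. In every phase $m$:
\begin{itemize}
\item[(A)] $\frac12\Delta_\mu(x)-\delta_m\le\Delta_{\hmu_m}(x)\le2\Delta_\mu(x)+\delta_m$ for all $x\in P$;
\item[(B)] $\Delta_\mu(\bar p_m)\le11\delta_m$.
\end{itemize}
\end{lemma}

Property (A) says that all gaps are known up to a constant factor and an additive error $\delta_m$. This is enough to find a nearly optimal design, which gives (B). That design in turn produces an estimate accurate enough for the next phase.

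\subsection{Regret Bounds}
Throughout the paper we set
\[
J=\log_2(2T),\qquad L=12\lambda J,\qquad \gamma=\frac1{480000\sqrt\ell\,J^{3/2}}.
\]

\begin{theorem}[Instance-dependent upper bound]\label{thm:upper}
For every $\A$, $G$, $\D$, environment $\nu$ and $t\le T$,
\[
\reg_t(\mathrm{Alg}~\ref{alg},\nu)\le L\,\Psi^\D_t(\mu_\nu).
\]
\end{theorem}

The next theorem is our main technical result. It shows that every policy pays the same quantity, up to the factor $\gamma$, on instances whose gaps resemble those of $\mu$.

\begin{theorem}[Instance-dependent lower bound]\label{thm:lower}
Fix $\A$, $G$, $\mu\in[0,1]^K$ and $t\le T$. There is a random pair $(\nu',\delta)$, taking finitely many values, with the following properties. The environment $\nu'$ has independent Bernoulli arms, $\delta\ge\psi_t(\mu)$, and the mean $\mu'$ of $\nu'$ satisfies
\begin{equation}\label{eq:close}
\gamma\Delta_\mu(V)-\delta\le\Delta_{\mu'}(V)\le\Delta_\mu(V)+\delta\qquad\text{for all }V\in\A.
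\end{equation}
Moreover, every policy $\pi$ has $\E\,\reg_t(\pi,\nu')\ge\gamma t\,\E\delta\ge\gamma t\,\psi_t(\mu)$.
\end{theorem}

To prove it, we take the maximizing point $x$ of a saddle point in \eqref{eq:psi}, draw a decision $W$ with mean $x$, and tilt the rewards toward $W$. The law of $W$ is stationary for a reversible walk on the edges of $P$, in which an absent arm $i$ enters at rate exactly $x_i$ \emph{from every vertex}. Neighboring environments differ in at most $\ell$ arms, so they are hard to tell apart. Since the entry rate does not depend on the vertex, the learner cannot focus its samples on the situations where an arm is about to enter.

Maximizing over $\mu$ gives the minimax regret. Define
\[
\Phi_T=T\max_{x\in P}\min_p\left\{\|x-\bar p\|_1+\sum_{i=1}^K\frac{x_i(1-x_i)}{\sqrt{1+To_i(p)}}\right\}.
\]

\begin{theorem}[Minimax regret]\label{thm:minimax}
For every $\A$, $G$ and $T$, we have $\frac\gamma2\Phi_T\le\reg_T^*\le200L\,\Phi_T$.
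\end{theorem}

\subsection{Efficient Bounds via the Independence Number}
Short edges also help the learner, since they allow a point of $P$ to be rounded with little correlation. An \emph{oracle} for $\A$ returns a maximizer over $\A$ of any given linear function.

\begin{lemma}[Edge-walk rounding]\label{lem:round}
For every $y\in P$ there is a distribution $p_y$ on $\A$ with mean $y$ such that
\[
\Pb_{V\sim p_y}(V\cap U\neq\varnothing)\ge\frac{y[U]}{y[U]+\ell}\qquad\text{for all }U\subseteq[K].
\]
For rational $y$, it can be sampled in polynomial time with an oracle.
\end{lemma}

Let $\D_{\rm walk}$ consist of the pairs $(p_y,q(y))$ for $y\in P$, where $q_i(y)=y[\Nin(i)]/(y[\Nin(i)]+\ell)$.

\begin{theorem}\label{thm:alpha}
Suppose $G$ has all self-loops and independence number $\alpha$. Given $\ell$ and an oracle, Algorithm~\ref{alg} with $\D_{\rm walk}$ runs in time polynomial in $K$ and $T$, and
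\[
\reg_T(\mathrm{Alg}~\ref{alg},\nu)=O\big(L(S\sqrt T+\sqrt{\ell\alpha ST})\big).
\]
If all decisions but one have gap at least $\Delta_*>0$, the regret is also $O\big(L\ell(S+\ell\alpha)/\Delta_*\big)$.
\end{theorem}

Any upper bound on $\ell$ may be used in its place. To see that the first bound is tight, let $k$ divide $S$. Start from an unconstrained problem with budget $S/k$, and replace each arm by a clique of $k$ copies that share a reward and must be selected together. Then $\ell=2k$, the independence number is unchanged, and all regrets are multiplied by $k$. For large $T$, the lower bound of \cite[Theorem~1.3]{wen} therefore becomes $\Omega(S\sqrt T+\sqrt{k\alpha ST})$.

\section{Matroid Bandits with Graph Feedback}\label{sec:matroid}

\subsection{Problem Formulation}
We have $\ell=2$ exactly when $\A$ is the set of bases of a matroid \cite{ggms}. Examples include all $S$-subsets, nested category quotas, spanning trees, and sets of workers that can be matched to tasks. In this section $\A$ is such a set, given by an independence oracle. Thus $1/\gamma$ is polylogarithmic.

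Optimality at a single $\mu$ has to exclude policies that simply guess its best decision. Let $d(\mu,\mu')$ be the least $\delta\ge0$ for which \eqref{eq:close} holds. The guessing policy has regret at most $t\,d(\mu,\mu')$ under $\mu'$. We ask for the additive price of improving on this trivial guarantee by a polylogarithmic factor, and call it the \emph{local minimax regret}:
\begin{equation}\label{eq:local}
\reg^{\rm loc}_T(\mu)=\inf_\pi\max_{t\le T}\sup_\nu\Big\{\reg_t(\pi,\nu)-\frac\gamma2\,t\,d(\mu,\mu_\nu)\Big\}.
\end{equation}
The policy in \eqref{eq:local} may be tailored to $\mu$. The subtracted term plays the role that consistency plays in asymptotic lower bounds.

\subsection{Regret Bounds}
Let $\D_{\rm mat}$ consist of the pairs $(p,q)$ in which $p$ is the swap rounding of some $y\in P$ (Lemma~\ref{lem:swap}) and $q_i=\min\{1,y[\Nin(i)]\}$.

\begin{theorem}[Minimax regret]\label{thm:matroid}
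For every matroid, graph and horizon, \eqref{eq:headline} holds. Algorithm~\ref{alg} with $\D_{\rm mat}$ runs in polynomial time and satisfies $\reg_t(\mathrm{Alg}~\ref{alg},\nu)\le L\Psi_t(\mu_\nu)$ for all $\nu$ and $t\le T$.
\end{theorem}

\begin{theorem}[Instance optimality]\label{thm:local}
For every matroid, graph, horizon and $\mu\in[0,1]^K$,
\[
\frac\gamma2\,\Psi_T(\mu)\le\reg_T^{\rm loc}(\mu)\le O(L^4\gamma^{-5})\,\Psi_T(\mu).
\]
Algorithm~\ref{alg} with $\D_{\rm mat}$ attains the upper bound for all $\mu$ simultaneously. Its regret in any environment $\nu$ is at most $(2L/\gamma)\,\reg_T^{\rm loc}(\mu_\nu)$.
\end{theorem}

\section{Beyond Matroids}\label{sec:long}
Theorem~\ref{thm:minimax} is tight up to logarithms whenever $\ell$ is polylogarithmic. Part (a) below shows that this covers knapsack constraints with small weights, and any fixed number of overlapping quotas. Part (b) shows that the factor $\sqrt\ell$ cannot be removed in general.

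\begin{theorem}\label{thm:long}
\begin{itemize}
\item[(a)] If $\A$ consists of the $S$-subsets satisfying $r$ linear inequalities whose coefficients are integers in $[-B,B]$, with $B\ge1$, then $\ell\le(2(r+1)B+1)^{r+1}$.
\item[(b)] For every $k\ge2$ there are a decision set with $\ell=2k$ and a graph with all self-loops such that $\reg_T^*=O\big(\Phi_T\sqrt{(\log k)/k}\big)$ for $k\le T\le k^2$.
\end{itemize}
\end{theorem}

In (b), the learner compares two distant decisions by sampling a few of the arms on which they differ. No quantity built by adding per-arm widths accounts for this. A tight formula for decision sets with long edges remains open.

\appendix

\section{General Decision Sets with Graph Feedback}

We write $\Delta=\Delta_\mu$ and let $V_*$ be an optimal decision for $\mu$. Two facts are used repeatedly. First, taking $x=(V+V')/2$ in the definition of $\Ex_\mu$ gives
\begin{equation}\label{eq:mid}
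w[V\sd V']\le4\Ex_\mu(w)+2\Delta(V)+2\Delta(V')\qquad\text{for all }V,V'\in\A.
\end{equation}
Second, every design has $w_i^1(q)\ge141$, and $2\Delta(V)\le|V\sd V_*|$. So \eqref{eq:mid} with $V'=V_*$ gives
\begin{equation}\label{eq:diam}
2\Delta(V)\le|V\sd V_*|\le\psi_1^\D(\mu)\qquad\text{for all }V\in\A.
\end{equation}
In particular $\Psi_t^\D(\mu)\ge2$ for all $t$.

\subsection{Instance-dependent Regret Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on the history before phase $m$, and put $a=2^mq_{m,i}$. If $a<1$, the error is at most $1/2\le(1+a)^{-1/2}$.

Suppose $a\ge1$. The number of observations of $i$ in the phase is binomial with mean at least $\lambda a/2$. It is therefore at least $\lambda a/4$, except with probability $e^{-\lambda/16}$. The decisions of the phase are independent of its rewards. Given such decisions, Hoeffding's inequality shows that the error exceeds $(2a)^{-1/2}$ with probability at most $2e^{-\lambda/4}$. Finally $(2a)^{-1/2}\le(1+a)^{-1/2}$, and a union bound costs $3KTe^{-\lambda/16}\le1/T$.
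\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:props}]
Write $\hD_m=\Delta_{\hmu_m}$. Gaps are affine, so it suffices to check (A) at the vertices. It holds for $m=0$ by \eqref{eq:diam}, since $\hD_0=0$.

Assume (A) in phase $m$. Then for every $p$ and $w$,
\[
\hD_m(\bar p)\le2\Delta(\bar p)+\delta_m,\qquad\Ex_{\hmu_m}(w/2)\le\t​frac12\Ex_\mu(w)+\delta_m.
\]
Hence the objective value $f_m$ of the chosen design satisfies
\[
f_m\le2\psi^\D_{2^m}(\mu)+2\delta_m+2^{-m}\le4.5\,\delta_m.
\]
Using (A) again, $\Delta(\bar p_m)\le2(f_m+\delta_m)\le11\delta_m$, which is (B).

Now let $w=w^{2^m}(q_m)$. Lemma~\ref{lem:conc}, followed by \eqref{eq:mid} for $\hmu_m$ and $w/2$, gives
\[
|\ip{\hmu_{m+1}-\mu}{V-V_*}|\le\frac{w[V\sd V_*]}{200}\le\frac{4f_m+2\hD_m(V)+2\hD_m(V_*)}{100}\le0.04\,\Delta(V)+0.22\,\delta_m .
\]
In particular $0\le\hD_{m+1}(V_*)\le0.22\,\delta_m$. Since $\hD_{m+1}(V)=\hD_{m+1}(V_*)+\ip{\hmu_{m+1}}{V_*-V}$,
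\[
0.96\,\Delta(V)-0.22\,\delta_m\le\hD_{m+1}(V)\le1.04\,\Delta(V)+0.44\,\delta_m .
\]
As $\Psi_t^\D$ is nondecreasing in $t$, we have $\delta_{m+1}\ge\delta_m/2$. Thus (A) holds in phase $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the history before phase $m$, each of its rounds has expected gap $\Delta(\bar p_m)$. A phase that starts by round $t$ has $2^m\le t$, so there are at most $J$ such phases. On the event of Lemma~\ref{lem:conc}, each satisfies $\lambda2^m\Delta(\bar p_m)\le11\lambda\Psi_t^\D(\mu)$. The complementary event contributes at most $\max_V\Delta(V)\le\Psi_t^\D(\mu)$, by \eqref{eq:diam}.
\end{proof}

\subsection{Assouad's Lemma on a Polytope}

\begin{lemma}[\cite{warren,izm}]\label{lem:wach}
For every $x\in P$ there are a distribution $\sigma$ on $\A$ with mean $x$ and symmetric weights $c(W,W')\ge0$, supported on the edges of $P$, such that
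\begin{equation}\label{eq:drift}
\sum_{W'}c(W,W')(W'-W)=\sigma(W)(x-W)\qquad\text{for all }W\in\A.
\end{equation}
\end{lemma}
\begin{proof}
Replace $P$ by its smallest face containing $x$. Its edges are edges of $P$, and all other vertices and edges get weight zero. The case of a single vertex is trivial. Otherwise we work in the linear span of $P-x$, in which $0$ is an interior point of $P-x$.

Put $h(z)=\max_W\ip{W-x}z$. It grows at least linearly in $\|z\|_2$, so $Z=\int e^{-h}<\infty$. Let $C_W$ be the cone on which $W$ attains the maximum. Its facets are the sets $C_W\cap C_{W'}$ with $W'$ adjacent to $W$, and their outer unit normals are $(W'-W)/\|W'-W\|_2$. Define
\[
\sigma(W)=\frac1Z\int_{C_W}e^{-h},\qquad c(W,W')=\frac1{Z\|W'-W\|_2}\int_{C_W\cap C_{W'}}e^{-h},
\]
where the second integral uses surface measure. Inside $C_W$ we have $\nabla e^{-h}=(x-W)e^{-h}$, so the divergence theorem on $C_W$ gives \eqref{eq:drift}. When \eqref{eq:drift} is summed over $W$, the left side cancels by symmetry. Hence $\sigma$ has mean $x$.
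\end{proof}

In a fixed coordinate, all terms of \eqref{eq:drift} have the same sign, because the vertices are $0/1$ vectors. Therefore
\begin{equation}\label{eq:flow}
\sum_{W':\,W'_i\ne W_i}c(W,W')=\sigma(W)\,|x_i-W_i|,\qquad
\sum_{\{W,W'\}:\,W_i\ne W'_i}c(W,W')=v_i(x).
\end{equation}
The second sum is over unordered pairs. It follows from the first because $\E_\sigma|x_i-W_i|=2v_i(x)$.

\begin{lemma}\label{lem:assouad}
Fix $x\in P$, $I\subseteq[K]$, $b\in[\frac38,\frac58]^K$ and $u\in(0,\frac18]$. Draw $W\sim\sigma$ from Lemma~\ref{lem:wach}, and let the arms be independent Bernoulli variables with means
\[
\mu_i^W=b_i+u(2W_i-1)\mathbf 1\{i\in I\}.
\]
Run any policy for $t$ rounds, and let $N_i$ count its observations of arm $i$. Then for every $s\le t$,
\[
\E\,|(V_s\sd W)\cap I|\ge\sum_{i\in I}v_i(x)\Big(\frac12-171\,\ell u^2\,\E N_i\Big).
\]
\end{lemma}
\begin{proof}
Let $\Pb_W$ be the law of the $t$-round transcript given $W$, and write $v_i=v_i(x)$.

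\emph{Step 1: reduction to edges.} Since $|x_i-W_i|\le1$, the first identity in \eqref{eq:flow} gives
\begin{align*}
\Pb(V_{s,i}\ne W_i)&\ge\sum_{\{W,W'\}:\,W_i\ne W'_i}c(W,W')\big(\Pb_W(V_{s,i}\ne W_i)+\Pb_{W'}(V_{s,i}\ne W'_i)\big)\\
&\ge\sum_{\{W,W'\}:\,W_i\ne W'_i}c(W,W')\big(1-\TV(\Pb_W,\Pb_{W'})\big).
\end{align*}
Summing over $i\in I$,
\begin{equation}\label{eq:edges}
\E\,|(V_s\sd W)\cap I|\ge v[I]-\sum_{\{W,W'\}}c(W,W')\,|(W\sd W')\cap I|\,\TV(\Pb_W,\Pb_{W'}).
\end{equation}

\emph{Step 2: one edge.} Let $z_i\in\{0,1\}$ be a value nearest to $x_i$, so that $|x_i-z_i|\le2v_i$. Split $(W\sd W')\cap I$ into
\[
D=\{i\in I:W_i=z_i\ne W_i'\},\qquad D'=\{i\in I:W'_i=z_i\ne W_i\}.
\]
We charge each arm to the endpoint at which it takes its typical value $z_i$. With $n=3/(256u^2)$, we claim that
\begin{equation}\label{eq:tv}
\TV(\Pb_W,\Pb_{W'})\le\frac12+\frac{\E_WN[D]+\E_{W'}N[D']}n.
\end{equation}

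Stop the transcript at the first decision that would raise the number of observations from $D$, or from $D'$, above $n$. Keep this decision but not its rewards. Let $F$ be the event that we stop and the count for $D$ would exceed $n$. Let $F'$ be the event that we stop and $F$ fails.

The stopped transcript contains at most $2n$ rewards from $D\cup D'$, and all other arms have the same law in both environments. All means lie in $[\frac14,\frac34]$, so each of these rewards contributes at most $(2u)^2/(3/16)$ to the KL divergence. By the chain rule, the stopped transcripts have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any event $H$, the event $F'\cup(H\setminus(F\cup F'))$ is determined by the stopped transcript. Hence
\[
\Pb_W(H)\le\Pb_W(F)+\frac12+\Pb_{W'}(F')+\Pb_{W'}(H).
\]
Since $F\subseteq\{N[D]>n\}$ and $F'\subseteq\{N[D']>n\}$, Markov's inequality proves \eqref{eq:tv}.

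\emph{Step 3: summation.} By \eqref{eq:flow},
\[
\sum_{\{W,W'\}}c(W,W')\big(\E_WN[D]+\E_{W'}N[D']\big)=\sum_{i\in I}\sum_{W:\,W_i=z_i}\sigma(W)|x_i-z_i|\,\E_WN_i\le2\sum_{i\in I}v_i\,\E N_i.
\]
Insert \eqref{eq:tv} into \eqref{eq:edges}. The constant term contributes $v[I]/2$. For the other term, use $|W\sd W'|\le\ell$ and $2/n\le171u^2$.
\end{proof}

\subsection{Instance-dependent Regret Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a saddle point.} The function
\begin{equation}\label{eq:game}
g_\mu(p,x)=\ip\mu{x-\bar p}+\ip{v(x)}{w^t(o(p))}
\end{equation}
is continuous, convex in $p$ and concave in $x$. It thus has a saddle point $(p^*,x)$, whose value is $\psi=\psi_t(\mu)$. Put
\[
v=v(x),\qquad n_i=1+to_i(p^*),\qquad w_i=200/\sqrt{n_i},\qquad Q=\ip vw.
\]
The first-order condition at $p^*$ says that, for every $p$,
\[
\Delta(\bar p)-\Delta(\bar p^*)\ge\sum_i\frac{v_iw_i}{2n_i}\,t\big(o_i(p)-o_i(p^*)\big).
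\]
Since $to_i(p^*)\le n_i$, it follows that
\begin{equation}\label{eq:price}
\sum_i\frac{v_iw_i}{n_i}\,to_i(p)\le2\Delta(\bar p)-2\Delta(\bar p^*)+Q.
\end{equation}
Taking for $p$ the point mass at $V_*$ shows that $\Delta(\bar p^*)\le Q/2$. Therefore
\begin{equation}\label{eq:Q}
\psi+\Delta(x)=\Delta(\bar p^*)+Q\le\frac32Q.
\end{equation}

\emph{Step 2: the environments.} The numbers $n_i\in[1,t+1]$ lie in at most $J$ intervals $[4^j,4^{j+1})$. So for some $n=4^j\ge1$, the set $I=\{i:n\le n_i<4n\}$ satisfies $\sum_{i\in I}v_iw_i\ge Q/J$. This implies
\begin{equation}\label{eq:class}
Q\le200J\,v[I]/\sqrt n .
\end{equation}
Use the environments of Lemma~\ref{lem:assouad} with these $x$ and $I$, and with
\[
b_i=\frac12+\gamma\Big(\mu_i-\frac12\Big),\qquad u=\frac1{200\sqrt{\ell Jn}},\qquad\delta=\psi+\Delta(W).
\]
Note that $\E\delta=\psi+\Delta(x)$. All decisions have $S$ arms, so for every $V\in\A$,
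\begin{equation}\label{eq:plant}
\ip{\mu^W}{W-V}=\gamma\Delta(V)-\gamma\Delta(W)+u\,|(V\sd W)\cap I|.
\end{equation}
The left side is at most $\Delta_{\mu^W}(V)$, which gives the lower inequality in \eqref{eq:close}.

For the upper inequality, subtract from \eqref{eq:plant} the same identity for an optimal decision of $\mu^W$. This gives $\Delta_{\mu^W}(V)\le\gamma\Delta(V)+u|(V\sd W)\cap I|$. We have $u\le w_i/8$ on $I$, and $\Ex_\mu(w)\le\psi$. So \eqref{eq:mid} yields
\[
\Delta_{\mu^W}(V)\le\gamma\Delta(V)+\frac{4\psi+2\Delta(V)+2\Delta(W)}8\le\Delta(V)+\delta .
\]

\emph{Step 3: the regret.} Fix a policy. Let $p$ be the law of $V_s$ when $s$ is uniform on $[t]$ and $W\sim\sigma$, so that $\E N_i=to_i(p)$. Let $\rho$ be the Bayes regret divided by $t$. By \eqref{eq:plant} and \eqref{eq:Q},
\[
\rho\ge\gamma\Delta(\bar p)-\frac32\gamma Q+\frac ut\sum_{s=1}^t\E\,|(V_s\sd W)\cap I| .
\]
If $\Delta(\bar p)\ge3Q$, then $\rho\ge\frac32\gamma Q$.

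Suppose instead that $\Delta(\bar p)<3Q$. On $I$ we have $w_i/n_i\ge25n^{-3/2}$. Thus \eqref{eq:price} and \eqref{eq:class} give
\[
\sum_{i\in I}v_i\,\E N_i\le\frac{7Qn^{3/2}}{25}\le56Jn\,v[I].
\]
By Lemma~\ref{lem:assouad}, every round satisfies
\[
u\,\E\,|(V_s\sd W)\cap I|\ge u\,v[I]\Big(\frac12-\frac{171\cdot56}{200^2}\Big)\ge\frac{u\,v[I]}4\ge\frac Q{160000\sqrt\ell J^{3/2}}=3\gamma Q.
\]
Again $\rho\ge\frac32\gamma Q$. In both cases \eqref{eq:Q} gives $\rho\ge\gamma\,\E\delta$.
\end{proof}

\subsection{Minimax Regret}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For fixed $x$, the function \eqref{eq:game} is affine in $\mu$ and convex in $p$. Both $x$ and $\bar p$ have coordinate sum $S$, so $\max_{\mu\in[0,1]^K}\ip\mu{x-\bar p}=\frac12\|x-\bar p\|_1$. Two applications of the minimax theorem give
\[
\max_\mu\psi_t(\mu)=\max_x\max_\mu\min_pg_\mu(p,x)=\max_x\min_p\Big\{\frac12\|x-\bar p\|_1+\ip{v(x)}{w^t(o(p))}\Big\}.
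\]
Hence $\frac12\Phi_t\le\max_\mu t\psi_t(\mu)\le200\Phi_t$. The lower bound now follows from Theorem~\ref{thm:lower} with $t=T$.

The function $t/\sqrt{1+tq}$ is nondecreasing in $t$ for $q\ge0$, so $\Phi_t\le\Phi_T$ for $t\le T$. Thus $\Psi_T(\mu)\le200\Phi_T$, and Theorem~\ref{thm:upper} with the exact family gives the upper bound.
\end{proof}

\subsection{Bounds via the Independence Number}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The cone generated by $P-V$ is generated by the edges at $V$. So we can write $y-V=\sum_{V'}\beta_{V'}(V'-V)$ with $\beta_{V'}\ge0$, summing over the neighbors of $V$. As in \eqref{eq:flow},
\[
\sum_{V':\,V'_i\ne V_i}\beta_{V'}=|y_i-V_i|.
\]
Summing over $i$ shows that $\sum_{V'}\beta_{V'}\le S$.

Start from any distribution with mean $y$. At each step, move from $V$ to $V'$ with probability $\beta_{V'}/(2S)$, and otherwise stay. The expected move is $(y-V)/(2S)$, so the mean remains $y$.

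Fix $U$, let $X=V[U]-y[U]$, and let $X^+$ be its value after one step. Along an edge, $(V'[U]-V[U])^2\le\frac\ell2|(V\sd V')\cap U|$. Hence
\[
\E(X^+)^2\le\Big(1-\frac1S\Big)\E X^2+\frac\ell{4S}\sum_{i\in U}\E|y_i-V_i|\le\Big(1-\frac1S\Big)\E X^2+\frac{\ell\,y[U]}{2S}.
\]
Initially $\E X^2\le S\,y[U]$. Let $p_y$ be the law after $\lceil S\log S\rceil$ steps. Under $p_y$ we have $\E X^2\le(1+\ell/2)\,y[U]\le\ell\,y[U]$. If $y[U]>0$, the Cauchy--Schwarz inequality gives
\[
\Pb(V[U]>0)\ge\frac{y[U]^2}{y[U]^2+\ell\,y[U]},
\]
which is the claim. The case $y[U]=0$ is trivial.

It remains to compute $\beta$ when $y\ne V$. The norm $\|\cdot\|_1$ is linear on the cone generated by $P-V$. Therefore the vertices of
\[
P_V=\mathrm{conv}\{(V'-V)/|V'\sd V|:V'\in\A,\ V'\ne V\}
\]
are exactly the normalized edges at $V$. We can maximize a linear function $\ip a\cdot$ over $P_V$ by binary search on its value $s$, since $\ip a{V'-V}-s|V'\sd V|$ is affine in $V'$. Lemma~\ref{lem:gls} then decomposes $(y-V)/\|y-V\|_1$ into vertices of $P_V$. Applied to $P$, it also provides the initial distribution.
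\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
By Lemma~\ref{lem:round}, the members of $\D_{\rm walk}$ are designs. Each $q_i(y)$ is concave. So $\ip\mu{x-y}+\ip{v(x)}{w^t(q(y))}$ is convex in $y$ and concave in $x$, with Lipschitz constant polynomial in $K$ and $t$. The same holds for the objective in Algorithm~\ref{alg}, and Lemma~\ref{lem:gls} gives the running time.

By the minimax theorem, in bounding $\psi_t^{\D_{\rm walk}}(\mu)$ we may choose $y$ after $x$. Take $y=(x+V_*)/2$, so that $\ip\mu{x-y}=-\Delta(x)/2$. Put $v=v(x)$, $Z=\sum_iv_i\le S$ and $m_i=y[\Nin(i)]$. Note that $v_i\le2y_i\le2m_i$, so arms with $m_i=0$ can be left out of the sums below.

For $a>0$, let $U=\{i:m_i\le a\}$. Lemma~\ref{lem:ms}, applied to $y$ restricted to $U$, gives
\[
a\,y[U]\ge\sum_{i\in U}y_im_i\ge\frac{y[U]^2}{2\alpha}.
\]
Hence $v[U]\le4\alpha a$, and
\[
\sum_i\frac{v_i}{\sqrt{m_i}}=\int_0^\infty v[\{i:m_i\le s^{-2}\}]\,ds\le\int_0^\infty\min\{Z,4\alpha s^{-2}\}\,ds=4\sqrt{\alpha Z}.
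\]
Since $w_i^t(q(y))\le200(1+\sqrt{\ell/m_i})/\sqrt t$, we obtain
\begin{equation}\label{eq:both}
t\,\psi_t^{\D_{\rm walk}}(\mu)\le\max_{x\in P}\Big\{200\sqrt{tZ}\,\big(\sqrt S+4\sqrt{\ell\alpha}\big)-\frac{t\Delta(x)}2\Big\}.
\end{equation}
Dropping the last term and applying Theorem~\ref{thm:upper} proves the first bound.

For the second, write $x-V_*=\sum_{V'}\beta_{V'}(V'-V_*)$ over the edges at $V_*$. Then $\Delta(x)\ge\Delta_*\sum_{V'}\beta_{V'}$ and $Z\le\|x-V_*\|_1\le\ell\sum_{V'}\beta_{V'}$. Thus $\Delta(x)\ge Z\Delta_*/\ell$. Maximizing the resulting quadratic in $\sqrt{tZ}$ bounds \eqref{eq:both} by $O(\ell(S+\ell\alpha)/\Delta_*)$.
\end{proof}

\section{Matroid Bandits with Graph Feedback}

\subsection{Minimax Regret}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $q_i(y)=\min\{1,y[\Nin(i)]\}$. By the union bound, every $p$ has $o_i(p)\le q_i(\bar p)$. By Lemma~\ref{lem:swap}, the swap rounding $p$ of $y$ has $o_i(p)\ge1-e^{-y[\Nin(i)]}\ge q_i(y)/2$.

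It follows that the members of $\D_{\rm mat}$ are designs and that $\psi_t^{\D_{\rm mat}}\le\psi_t$. It also follows that the expression in \eqref{eq:headline} lies between $\Phi_T/\sqrt2$ and $\Phi_T$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:minimax}. Each $q_i$ is concave and the greedy algorithm is an oracle, so Lemma~\ref{lem:gls} gives the running time.
\end{proof}

\subsection{Instance Optimality}
The upper bound needs a stability property of $\Psi$.

\begin{lemma}\label{lem:stable}
For a matroid, any $\mu,\mu'$, any $t\le T$ and any $\theta\in(0,1]$,
\[
\Psi_t(\mu')\le203M\,\Psi_t(\mu)+2\theta t\,d(\mu,\mu'),\qquad\text{where }M=16\gamma^{-2}\theta^{-3}.
\]
\end{lemma}
\begin{proof}
The right side is nondecreasing in $t$, so it suffices to bound $t\psi_t(\mu')$. Write $\Delta'=\Delta_{\mu'}$ and $\delta=d(\mu,\mu')$. We use the bound $v_i(x)\le|x_i-V_{*,i}|$, whose right side is affine on $P$.

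If $t<M$, take the point mass at an optimal decision of $\mu'$. By \eqref{eq:diam}, $\psi_t(\mu')\le200\psi_1(\mu)$, and we are done.

Now let $t\ge M$, and put $t'=\lceil t/M\rceil\le2t/M$. Let $p$ attain $\psi=\psi_{t'}(\mu)$, and note that $t\psi\le M\Psi_t(\mu)$. Put $w=w^{t'}(o(p))$ and $U=\{i:t'o_i(p)<1\}$.

We first show that $k=\max_V|(V\sd V_*)\cap U|$ is at most $\psi$. The function being maximized is affine and integer-valued on $\A$. So a path of at most $k$ improving edges leads from $V_*$ to a maximizer $V_1$. Each edge swaps one arm, hence $\Delta(V_1)\le k$. Since $w_i\ge141$ on $U$, \eqref{eq:mid} gives $141k\le4\psi+2k$. Thus $k\le\psi$.

Let $p'$ draw from $p$ with probability $\theta$, and otherwise play an optimal decision of $\mu'$. Then $\Delta'(\bar p')\le\theta(\psi+\delta)$. Put $w'=w^t(o(p'))$. For $i\notin U$,
\[
w'_i\le\frac{200}{\sqrt{\theta to_i(p)}}\le\frac{2w_i}{\sqrt{\theta M}}=\frac{\gamma\theta}2w_i,
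\]
while $w_i'\le200$ on $U$. By \eqref{eq:mid} and \eqref{eq:close}, every $V\in\A$ satisfies
\[
w'[V\sd V_*]\le200\psi+\frac{\gamma\theta}2\big(4\psi+2\Delta(V)\big)\le202\psi+\theta\big(\Delta'(V)+\delta\big).
\]
Hence $\Ex_{\mu'}(w')\le202\psi+\theta\delta$, and so $\psi_t(\mu')\le203\psi+2\theta\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $t\le T$ with $t\psi_t(\mu)=\Psi_T(\mu)$. The random environment of Theorem~\ref{thm:lower} has $d(\mu,\mu')\le\delta$. Therefore every policy satisfies
\[
\E\Big[\reg_t(\pi,\nu')-\frac\gamma2t\,d(\mu,\mu')\Big]\ge\frac\gamma2t\,\E\delta\ge\frac\gamma2\Psi_T(\mu).
\]
This proves the lower bound. Together with Theorem~\ref{thm:matroid}, it also proves the last claim.

For the upper bound, combine Theorem~\ref{thm:matroid} with Lemma~\ref{lem:stable} for $\theta=\gamma/(4L)$. For all $\nu$ and $t\le T$,
\[
\reg_t(\mathrm{Alg}~\ref{alg},\nu)\le L\Psi_t(\mu_\nu)\le203ML\,\Psi_T(\mu)+\frac\gamma2t\,d(\mu,\mu_\nu),
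\]
where $ML=1024L^4\gamma^{-5}$.
\end{proof}

\section{Beyond Matroids}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
(a) Round the right-hand sides to integers and add nonnegative integer slack variables. With the constraint $|V|=S$, this gives a system of $r+1$ equations. Suppose $|V\sd V'|$ exceeds the stated bound. By Lemma~\ref{lem:graver}, the difference of the two corresponding solutions is a sum of two nonzero sign-compatible integer kernel vectors.

Let $g$ and $g'$ be their restrictions to the arms. These are nonzero, because the arm coordinates determine the slacks. Then $V+g$ and $V+g'$ are feasible, differ from $V$ and $V'$, and have midpoint $(V+V')/2$. So $V$ and $V'$ are not adjacent.

(b) Take a $k\times k$ grid of arms and $k$ further arms, called probes. A decision consists of one full row and one probe. The polytope is a product of two simplices, and $\ell=2k$. Every arm has a self-loop, and probe $j$ also reveals column $j$.

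Let $x_i=1/k$ for all $i$, so that $v_i(x)\ge1/(2k)$. Each decision reveals fewer than $2k$ grid arms. By Jensen's inequality, for $T\ge k$,
\[
\Phi_T\ge\frac{Tk/2}{\sqrt{1+2T/k}}\ge k\sqrt{kT/12}.
\]

On the other hand, suppose the learner picks a uniformly random probe in each round. For every row, the entries it reveals are i.i.d.\ variables in $[0,1]$ whose mean is that row's average mean reward. Playing the row that is best on these samples costs $O(k\sqrt{T\log k})$ in total, by Hoeffding's maximal inequality. The random probes cost at most $T\le k\sqrt T$.
\end{proof}

\section{Auxiliary Lemmata}

\begin{lemma}[Swap rounding \cite{cvz}]\label{lem:swap}
Given a point $y$ in the base polytope of a matroid, one can sample in polynomial time a base $V$ with $\E V=y$ and $\Pb(V\cap U=\varnothing)\le\prod_{i\in U}(1-y_i)$ for every $U$.
\end{lemma}

\begin{lemma}[Motzkin--Straus \cite{ms}]\label{lem:ms}
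Let $G$ have independence number $\alpha$, and let $y\ge0$. The sum of $y_iy_j$ over ordered pairs $(i,j)$ that are equal, or are joined by an arc in either direction, is at least $\|y\|_1^2/\alpha$.
\end{lemma}

\begin{lemma}[Oracle methods \cite{gls}]\label{lem:gls}
Consider a polytope in $[-1,1]^K$ with vertices of polynomial bit length and a linear optimization oracle. Any rational point in it can be written as a convex combination of vertices in polynomial time. A $\Lambda$-Lipschitz convex function that can be evaluated to any accuracy can be minimized over it to accuracy $\varepsilon$ in time polynomial in $K$, $\Lambda$ and $1/\varepsilon$.
\end{lemma}

\begin{lemma}[Graver bound \cite{ehk}]\label{lem:graver}
Consider an integer matrix with $r$ rows and entries in $[-B,B]$. Every integer kernel vector $z$ with $\|z\|_1>(2rB+1)^r$ is a sum of two nonzero integer kernel vectors $g,g'$ with $g_ig_i'\ge0$ for all $i$.
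\end{lemma}

\end{document}
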